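# Optimal Error Bounds for Approximating Representations of Numerical Databases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaroszewicz and Korzeń estimate the support of a function from frequent polynomial itemsets by a truncated Taylor series. Their bound needs more derivatives as the minimum support $\varepsilon$ decreases, and the estimate can diverge. We determine the smallest worst-case error attainable from the same itemsets. For functions of $r$ attributes in $[-1,1]$ with derivatives up to order $s\ge2$ bounded by one, the error per transaction is $\min\{1,r^{3/2}/\ln(1/\varepsilon)\}^s$, up to factors depending only on $s$. For $s=1$ it is of order $\min\{1,r^2/\ln(1/\varepsilon)\}$. A linear estimate attains these bounds without any assumption on mixed derivatives. For a single attribute we also find the exact asymptotic constant, and show that the highest recoverable frequency is asymptotically $\kappa\ln(1/\varepsilon)$, for an explicit $\kappa\approx1.836$.

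## 1 Introduction and notation

Concise representations [11] answer queries about a database from the supports of its frequent itemsets. Jaroszewicz and Korzeń [7] carried this idea over to numerical data, using the polynomial itemsets of [6]. Their main result [7, Theorem 3.2] truncates the Taylor series of a function $f$ to a downward closed collection $\mathcal F$ of itemsets. The error $R$ in the support of $f$ in a dataset $D$ then satisfies

$$|R|\le\sum_{\boldsymbol\alpha\in\mathcal B^{\rm ext}(\mathcal F)}\frac{M^{\boldsymbol\alpha}}{\boldsymbol\alpha!}\operatorname{supp}_D(|I^{\boldsymbol\alpha}|)\le M\varepsilon|D|\sum_{\boldsymbol\alpha\in\mathcal B^{\rm ext}(\mathcal F)}\frac1{\boldsymbol\alpha!}.\tag{1.1}$$

Here $\varepsilon$ is the minimum support as a fraction of $|D|$, and $M^{\boldsymbol\alpha}$ bounds the derivative of order $\boldsymbol\alpha$. The number $M$ bounds all derivatives up to one more than the largest degree in $\mathcal F$. The other symbols are recalled in Section 2.

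The smoothness needed for (1.1) thus grows as $\varepsilon$ decreases. Section 6 of [7] asks about convergence for decreasing minimum support, about functions with unbounded derivatives, and about functions with many periods in the range of the data. This paper addresses these three questions. Write $L=\ln(1/\varepsilon)$.

- We replace (1.1) by a bound valid for any fixed smoothness $s$, and obtain convergence for every continuous function (Theorem 3.2).
- For each $s$, the bound is optimal simultaneously in $\varepsilon$ and in the number of attributes $r$, among all estimates based on the representation (Theorem 3.3).
- For one attribute, we find the exact frequency threshold and the exact asymptotic error constant (Theorems 4.1 and 4.2). For several attributes the threshold lies between $(4/\pi)L$ and $\kappa L$. The bound (1.1) already breaks down above $L$.

The closest related work concerns recovering distributions from approximate moments. Kong and Valiant [9] combine polynomial approximation with a bound on monomial coefficients, which gives an upper bound of order $1/L$ when $r=s=1$. We use the same scheme in Section 3. Multivariate bounds for Chebyshev moments appear in [12] for Lipschitz functions and in [4] for smoother ones. For fixed $r$, the upper order $L^{-s}$ follows from such methods and is not claimed as new. It is also known that exponentially accurate moments can be necessary [8]. Lower bounds for noisy moments do not apply directly here, since the representation stores exact moments over a set that depends on the data.

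Our dependence on $r$ is related to Krieg's results [10] on recovering a function from its values. With all partial derivatives up to order $s$ bounded, he found the sharp dimension factor $r^{s/2}$ for even $s$. For odd $s\ge3$ he left a gap between $r^{s/2}$ and $r^{(s+1)/2}$. Lemma A.1 gives the factor $r^{s/2}$ for polynomial approximation for all $s\ge2$, using unmixed derivatives only. The same idea closes Krieg's gap (Remark A.2).

A dataset $D$ is a finite nonempty multiset of transactions over attributes $I=\{X_1,\dots,X_r\}$. As in [7], all values lie in $[-1,1]$, so a transaction is a point of $[-1,1]^r$. For a multi-index $\boldsymbol\alpha$ we write $|\boldsymbol\alpha|=\sum\alpha_i$, $\boldsymbol\alpha!=\prod\alpha_i!$ and $I^{\boldsymbol\alpha}=\prod X_i^{\alpha_i}$. The supremum norm is $\|\cdot\|$, and $\partial_i$ is the derivative in the $i$-th variable. The smoothness $s$ is a positive integer. Positive constants $c_s,C_s$ depend only on $s$ and may change between occurrences.

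## 2 Polynomial itemsets and the error of a representation

We first recall the notions of [6, 7]. The *support* of $f$ is $\operatorname{supp}_D(f)=\sum_{t\in D}f(t)$, and its *absolute support* is $\operatorname{supp}_D(|f|)$. A *polynomial itemset* is a monomial $I^{\boldsymbol\alpha}$. Given $0<\varepsilon<1$, it is *frequent* if its absolute support is at least $\varepsilon|D|$.

Multiplying by an attribute cannot increase absolute support, so the frequent itemsets form a downward closed collection. The *extended border* $\mathcal B^{\rm ext}(\mathcal F)$ of a downward closed collection $\mathcal F$ consists of the products $I^{\boldsymbol\alpha}X_j\notin\mathcal F$ such that $I^{\boldsymbol\alpha}\in\mathcal F$ and $\alpha_i=0$ for all $i>j$. In sums we identify itemsets with their exponents.

**Definition 2.1.** The *representation* $\operatorname{Rep}_\varepsilon(D)$ consists of the frequent itemsets and their extended border, each with its support and absolute support. The *optimal error* for a class of functions $\mathcal G$ is

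$$E_r(\varepsilon,\mathcal G)=\inf_A\ \sup_{f\in\mathcal G}\ \sup_D\ \frac{|\operatorname{supp}_D(f)-A(f,\operatorname{Rep}_\varepsilon(D))|}{|D|}.$$

Here $A$ ranges over all real-valued maps and $D$ over datasets of all sizes. □

The representation contains $|D|=\operatorname{supp}_D(1)$. We impose no limit on degrees, so it may be infinite. All our lower bounds rest on the following observation.

**Lemma 2.2.** *If $\operatorname{Rep}_\varepsilon(D)=\operatorname{Rep}_\varepsilon(D')$ and $f\in\mathcal G$, then*

$$E_r(\varepsilon,\mathcal G)\ge\frac{|\operatorname{supp}_D(f)-\operatorname{supp}_{D'}(f)|}{2|D|}.$$

*Proof.* The two datasets have the same size and receive the same estimate. ∎

## 3 Approximating supports of functions of limited smoothness

An expansion used to estimate support need not agree with $f$ exactly. It suffices that it is close to $f$ and has moderate coefficients.

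**Lemma 3.1.** *Let $\mathcal F$ be nonempty and downward closed, and let every itemset of $\mathcal B^{\rm ext}(\mathcal F)$ have absolute support at most $\varepsilon|D|$. If $p=\sum c_{\boldsymbol\alpha}I^{\boldsymbol\alpha}$ with $\sum|c_{\boldsymbol\alpha}|<\infty$, then*

$$\Big|\operatorname{supp}_D(f)-\sum_{\boldsymbol\alpha\in\mathcal F}c_{\boldsymbol\alpha}\operatorname{supp}_D(I^{\boldsymbol\alpha})\Big|\le|D|\Big(\|f-p\|+\varepsilon\sum_{\boldsymbol\alpha}|c_{\boldsymbol\alpha}|\Big).$$

*Proof.* Let $\boldsymbol\alpha\notin\mathcal F$. Build $I^{\boldsymbol\alpha}$ from $1$ by multiplying by attributes in nondecreasing order of index. The first product outside $\mathcal F$ lies in the extended border and divides $I^{\boldsymbol\alpha}$. Hence $|\operatorname{supp}_D(I^{\boldsymbol\alpha})|\le\varepsilon|D|$. Now sum $f=(f-p)+p$ over $D$. ∎

The main theorem is stated in terms of

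$$\Delta_1(r,\varepsilon)=\min\Big\{1,\frac{r^2}{L}\Big\},\qquad\Delta_s(r,\varepsilon)=\min\Big\{1,\frac{r^{3/2}}{L}\Big\}^s\quad(s\ge2).$$

Let $\omega_f(h)$ denote the largest change in $f$ caused by changing one coordinate by at most $h$.

**Theorem 3.2.** *Let $\mathcal F$ be as in Lemma 3.1. Suppose that $\partial_i^jf$ is continuous and bounded in absolute value by $M$ on $[-1,1]^r$, for $1\le i\le r$ and $0\le j\le s$. There are coefficients $c_{\boldsymbol\alpha}$, linear in $f$ and independent of $D$ and $\mathcal F$, such that*

$$\operatorname{supp}_D(f)=\sum_{\boldsymbol\alpha\in\mathcal F}c_{\boldsymbol\alpha}\operatorname{supp}_D(I^{\boldsymbol\alpha})+R,\qquad|R|\le C_sM|D|\,\Delta_s(r,\varepsilon).$$

*At most $\varepsilon^{-1/4}$ coefficients are nonzero, and these have $|\boldsymbol\alpha|\le L/4$. The coefficients for $s=1$ are defined for every continuous $f$, and give*

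$$|R|\le|D|\big(2r\,\omega_f(20r/L)+\sqrt\varepsilon\,\|f\|\big).$$

The proof, with an explicit construction of the coefficients, is in Appendix A.

The estimate and its error bound are both available without access to the data. The last inequality gives convergence as $\varepsilon\to0$, uniformly over datasets, for every continuous function. This includes the function $\sqrt{1+x}$ singled out in [7].

To state optimality, let $\mathcal P^s_r$ be the class of functions satisfying the smoothness hypothesis of Theorem 3.2 with $M=1$. Let $\mathcal C^s_r\subseteq\mathcal P^s_r$ be the class in which all partial derivatives of orders $0,\dots,s$, including mixed ones, are continuous and bounded in absolute value by $1$.

**Theorem 3.3.** *For all $r,s\ge1$ and $0<\varepsilon<1$,*

$$c_s\Delta_s(r,\varepsilon)\le E_r(\varepsilon,\mathcal C^s_r)\le E_r(\varepsilon,\mathcal P^s_r)\le C_s\Delta_s(r,\varepsilon).$$

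The proof is in Appendix B.

Thus, for $s\ge2$, a small error $\delta$ per transaction can be guaranteed once $\ln(1/\varepsilon)$ reaches the order $r^{3/2}\delta^{-1/s}$, and no earlier. Nonlinear estimates, bounds on mixed derivatives and itemsets of degree above $L/4$ improve the worst case by at most a factor depending on $s$.

**Example 3.4.** Let $r=1$, let every transaction equal $1/2$, and let $f(x)=1/(1+9x^2)$. The Taylor estimates per transaction are partial sums of $\sum_k(-9/4)^k$, which diverge as $\varepsilon\to0$. The estimate of Theorem 3.2 converges.

To illustrate the lower bound, take $\varepsilon=0.1$ and

$$D=\{0,\tfrac29,\tfrac29,\tfrac29\},\qquad D'=\{\tfrac19,\tfrac19,\tfrac19,\tfrac13\}.$$

In both datasets the means of $X$ and $X^2$ are $1/6$ and $1/27$. So the frequent itemsets are $1$ and $X$, the extended border is $\{X^2\}$, and the representations coincide. For a function equal to $b>0$ on $D$ and to $-b$ on $D'$, every estimate errs by at least $b$ per transaction on one of them. ∎

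## 4 Oscillating functions and exact constants

We now ask how fast a function may oscillate before its support is lost. For $0<a<1$ put

$$N(a)=\frac2\pi\Big(\frac{\sqrt{1-a^2}}a+\arcsin a\Big),\qquad\kappa=\min_{0<a<1}\frac{N(a)}{\ln(1/a)}.$$

Numerically $\kappa\approx1.836$, attained near $a=0.328$. The only numerical bound on $\kappa$ that the proofs use is $\kappa<2$, which follows by taking $a=1/3$.

**Theorem 4.1.** *Let $f_{\boldsymbol\xi}(\mathbf x)=\sin(\boldsymbol\xi\cdot\mathbf x)$, let $\|\boldsymbol\xi\|_1=\sum|\xi_i|$, and fix $\tau>0$.*

*(a) If $r=1$ and $\tau<\kappa$, then $E_1(\varepsilon,\{f_\xi\})\le C\varepsilon^c$ whenever $|\xi|\le\tau L$.*

*(b) If $\tau<4/\pi$, then $E_r(\varepsilon,\{f_{\boldsymbol\xi}\})\le C\varepsilon^c$ for every $r$, whenever $\|\boldsymbol\xi\|_1\le\tau L$.*

*(c) If $\tau>\kappa$, then $E_r(\varepsilon,\{f_{\boldsymbol\xi}\})\to1$ as $\varepsilon\to0$, uniformly over $r$ and over $\|\boldsymbol\xi\|_1\ge\tau L$.*

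*The constants $C,c>0$ depend only on $\tau$. Parts (a) and (b) also hold for the cosine.*

The proof is in Appendix C.

The estimate $0$ always has error at most $1$. For one attribute, the worst-case error therefore passes at frequency $\kappa L$ from a power of $\varepsilon$ to that of ignoring the data.

For comparison, let every transaction equal $1/e$, and let $\xi=\tau L$ with $\tau>1$. The first bound in (1.1) is then $(\xi/e)^m/m!$ per transaction, where $m=\lfloor L\rfloor+1$. This tends to infinity. So (1.1) needs a minimum support of about $e^{-\xi}$, whereas about $e^{-0.545\xi}$ is necessary and sufficient.

The same number $\kappa$ determines the constant in Theorem 3.3 for one attribute. Let

$$K_s=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(s+1)}}{(2j+1)^{s+1}}$$

be Favard's constant, so that $K_1=\pi/2$ and $K_2=\pi^2/8$.

**Theorem 4.2.** *For every $s\ge1$,*

$$\lim_{\varepsilon\to0}\ \big(\ln(1/\varepsilon)\big)^sE_1(\varepsilon,\mathcal C^s_1)=\frac{K_s}{\kappa^s}.$$

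The proof is in Appendix D. For $s=1$ the limit is about $0.856$.

## 5 Discussion and Future Research

For each fixed smoothness, we have determined the worst-case accuracy of frequent polynomial itemsets up to constants independent of the dimension. For one attribute we have determined it asymptotically exactly. Particular datasets can allow much smaller errors. Also, when derivatives of all orders are small, (1.1) can be better than Theorem 3.2 with a fixed $s$. Both bounds are computable from the representation, so one can use the estimate with the smaller bound.

Two questions remain open. For $r\ge2$, Theorem 4.1 only places the frequency threshold between $(4/\pi)L$ and $\kappa L$. We have also not determined how the best constants in Theorem 3.3 depend on $s$.

## References

[1] N. I. Akhiezer. *Theory of Approximation.* Ungar, 1956.

[2] P. J. Davis. *Interpolation and Approximation.* Blaisdell, 1963.

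[3] R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, 1993.

[4] R. Ding, Y. He, and Y. Zhu. Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607, 2026.

[5] J. Favard. Sur les meilleurs procédés d'approximation de certaines classes de fonctions par des polynômes trigonométriques. *Bull. Sci. Math.*, 61, 1937.

[6] S. Jaroszewicz. Polynomial association rules with applications to logistic regression. In *KDD*, 2006.

[7] S. Jaroszewicz and M. Korzeń. Approximating representations for large numerical databases. In *SIAM International Conference on Data Mining*, 2007.

[8] Y. Jin, C. Musco, A. Sidford, and A. V. Singh. Moments, random walks, and limits for spectrum approximation. In *COLT*, 2023.

[9] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45, 2017.

[10] D. Krieg. Uniform recovery of high-dimensional $C^r$-functions. *Journal of Complexity*, 50, 2019. arXiv:1805.06220.

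[11] H. Mannila and H. Toivonen. Multiple uses of frequent sets and condensed representations. In *KDD*, pages 189–194, 1996.

[12] C. Musco, C. Musco, L. Rosenblatt, and A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385.

[13] G. Szegő. *Orthogonal Polynomials.* American Mathematical Society, 4th edition, 1975.

## A Proof of Theorem 3.2

For $n\ge0$, the Fejér–Korovkin kernel $J$ is the probability density on $[-\pi,\pi]$ proportional to

$$\Big|\sum_{k=0}^n\sin\frac{(k+1)\pi}{n+2}\,e^{ik\theta}\Big|^2.$$

It is an even trigonometric polynomial of degree $n$, and $\int J\cos\theta\,d\theta=\cos\frac\pi{n+2}$. Since $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$ on $[-\pi,\pi]$,

$$\int\theta^2J\,d\theta\le\frac{\pi^4}{4(n+2)^2}\le h^2,\qquad\text{where }h=\frac5{n+2}.$$

On $2\pi$-periodic functions of $r$ variables, let $U_i$ be convolution with $J$ in the $i$-th variable, and let $U=U_1\cdots U_r$. These operators are contractions and commute with derivatives. Telescoping gives $\|(1-U)u\|\le\sum_i\|(1-U_i)u\|$. Consequently

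$$\|(1-U)u\|\le2r\,\omega_u(h),\qquad\|(1-U)u\|\le\frac{rh^2}2\max_i\|\partial_i^2u\|.\tag{A.1}$$

The first inequality uses $\omega_u(|\theta|)\le(1+|\theta|/h)\omega_u(h)$. The second uses Taylor's formula and the evenness of $J$.

Iterating (A.1) would bring in mixed derivatives, and would lose a factor $\sqrt r$ for odd $s$. Instead we combine Marchaud's doubling argument [3, Chapter 2] with Kolmogorov's inequality [3, Chapter 5]. The latter gives, for a periodic function of one variable and $s\ge2$,

$$\|u''\|\le2\|u\|^{1-2/s}\|u^{(s)}\|^{2/s}.\tag{A.2}$$

**Lemma A.1.** *Let $s\ge2$, and let $g$ be periodic with $\partial_i^jg$ continuous for all $i$ and $0\le j\le s$. Put $G=\max_i\|\partial_i^sg\|$. Then*

$$\|(1-U)^sg\|\le(4srh^2)^{s/2}G.$$

*Proof.* Put $\delta=rh^2$ and $a_k=\|(1-U^k)^sg\|$. Since $a_k\le2^s\|g\|$, the number

$$B=\sup_{k\ge1}\frac{a_k}{(k\delta)^{s/2}}$$

is finite. Fix $k$, and let $S=U^k$ and $u=(1-S)^sg$. We have the identity

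$$2^s(1-S)^s=(1-S^2)^s+(1-S)^{s+1}\sum_{j=0}^{s-1}2^{s-1-j}(1+S)^j.$$

The last sum has operator norm at most $s2^{s-1}$, so

$$a_k\le2^{-s}a_{2k}+\frac s2\|(1-S)u\|.$$

Now $\|u\|=a_k$ and $\|\partial_i^su\|\le2^sG$. Using (A.1), and (A.2) on each coordinate line, we get

$$\|(1-S)u\|\le k\|(1-U)u\|\le4k\delta\,a_k^{1-2/s}G^{2/s}.$$

Substitute this, divide by $(k\delta)^{s/2}$, and take the supremum over $k$:

$$B\le2^{-s/2}B+2sB^{1-2/s}G^{2/s}.$$

As $2^{-s/2}\le1/2$, it follows that $B\le(4s)^{s/2}G$. The case $k=1$ is the claim. ∎

*Proof (of Theorem 3.2).* Take $n=\lfloor L/(4r)\rfloor$, so that $h\le20r/L$. Let $g(\boldsymbol\theta)=f(\cos\theta_1,\dots,\cos\theta_r)$. The function $g-(1-U)^sg$ lies in the range of $U$ and is even in each variable. Hence

$$g-(1-U)^sg=p(\cos\theta_1,\dots,\cos\theta_r)$$

for a polynomial $p=\sum c_{\boldsymbol\alpha}I^{\boldsymbol\alpha}$ of degree at most $n$ in each variable. It has total degree at most $L/4$ and at most $(n+1)^r\le e^{nr}\le\varepsilon^{-1/4}$ terms. Also $\|p\|\le(2^s-1)\|f\|$.

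Expand $p$ in products of Chebyshev polynomials $T_k$. A product with $j$ nonconstant factors has a coefficient of absolute value at most $2^j\|p\|$. By the recurrence $T_{k+1}=2xT_k-T_{k-1}$, the absolute values of the monomial coefficients of $T_k$ sum to at most $(1+\sqrt2)^k$. Therefore

$$\sum|c_{\boldsymbol\alpha}|\le\|p\|\Big(1+2\sum_{k=1}^n(1+\sqrt2)^k\Big)^r\le e^{2nr}\|p\|\le\varepsilon^{-1/2}\|p\|.$$

The middle inequality follows by induction on $n$ from $3+2\sqrt2<e^2$. Lemma 3.1 now yields

$$|R|/|D|\le\|(1-U)^sg\|+(2^s-1)\sqrt\varepsilon\,\|f\|.\tag{A.3}$$

For $s=1$, the first term is at most $2r\omega_f(h)$, by (A.1) and $\omega_g\le\omega_f$. This proves the statement about continuous functions. Under the derivative hypothesis this term is at most $40Mr^2/L$.

For $s\ge2$, the chain rule in one variable gives $\|\partial_i^sg\|\le C_sM$. By Lemma A.1, the first term of (A.3) is at most $C_sM(r^{3/2}/L)^s$.

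In both cases the first term is also at most $2^sM$. Finally $\sqrt\varepsilon\le\min\{1,C_sL^{-s}\}$, so the second term is at most $C_sM\Delta_s$. ∎

**Remark A.2.** Consider the problem of [10], where $f$ is defined on $[0,1]^r$ and has derivatives up to order $s\ge2$ bounded by $1$. Suppose $f$ vanishes on the grid of spacing $1/q$. Piecewise multilinear interpolation gives $\|f\|\le\frac r{8q^2}\max_i\|\partial_i^2f\|$. On $[0,1]$, inequality (A.2) takes the form

$$\|u''\|\le C_s\big(\|u\|+\|u\|^{1-2/s}\|u^{(s)}\|^{2/s}\big).$$

So $\|\partial_i^2f\|\le C_s\|f\|^{1-2/s}$, and hence $\|f\|\le C_s(\sqrt r/q)^s$. Applying this to half the difference of two functions with equal samples shows that $(C_s\sqrt r\,\delta^{-1/s})^r$ values suffice for uniform error $\delta\le1$. For odd $s$ this matches the lower bound of [10, Theorem 2].

## B Proof of Theorem 3.3

Only the first inequality remains to be proved. We use the classical packing argument for widths, with radial bumps as in [10].

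*Proof.* Let $n=\lfloor L\rfloor+1$. If all values lie in $[0,1/3]$, an itemset of degree $k$ has absolute support at most $3^{-k}|D|$. The representation then involves only degrees up to $n$, and supports equal absolute supports. So two such datasets have the same representation whenever their supports agree up to degree $n$.

We use the first $d=\min\{r,n\}$ attributes and set the others to zero. There are $\binom{n+d}d\le(2en/d)^d$ monomials of degree at most $n$ in these attributes. The number of $\mathbf z\in\mathbb Z^d$ with $\|\mathbf z\|_1\le d$ is at most

$$e^d\Big(\sum_{k\in\mathbb Z}e^{-|k|}\Big)^d<6^d.$$

Let $q=\lceil33n/d\rceil\le34n/d$. Greedy selection from $\{0,\dots,q-1\}^d$ gives at least $(q/6)^d>(2en/d)^d$ points with pairwise $\ell_1$ distances greater than $d$. Since the coordinates are integers, their Euclidean distances exceed $\sqrt d$. Scale these points by $\eta=1/(3q)\ge d/(102n)$ to obtain rational points $\mathbf x_j\in[0,1/3]^d$.

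There are more points than monomials. Hence there are integers $\mu_j$, not all zero, with

$$\sum_j\mu_j\mathbf x_j^{\boldsymbol\alpha}=0\qquad(|\boldsymbol\alpha|\le n).$$

Put $|\mu_j|$ copies of $\mathbf x_j$ into $D$ if $\mu_j>0$, and into $D'$ if $\mu_j<0$. Then $\operatorname{Rep}_\varepsilon(D)=\operatorname{Rep}_\varepsilon(D')$.

Let $s\ge2$ and $b=\min\{1,\sqrt d\,\eta/2\}$. Fix a smooth $\psi$ with $\psi(0)=1$ that vanishes on $[1/2,\infty)$. By the chain rule, the partial derivatives of $\psi(\|\mathbf x\|_2^2)$ of order at most $s$ are bounded independently of $d$. The bumps in

$$f(\mathbf x)=c_sb^s\sum_j\operatorname{sign}(\mu_j)\,\psi\big(\|\mathbf x-\mathbf x_j\|_2^2/b^2\big)$$

do not overlap, so $f\in\mathcal C^s_r$ for small enough $c_s$. The function equals $c_sb^s$ on $D$ and $-c_sb^s$ on $D'$. Lemma 2.2 gives

$$E_r(\varepsilon,\mathcal C_r^s)\ge c_s\min\{1,d^{3/2}/n\}^s.$$

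For $s=1$, take $b=\min\{1,d\eta/2\}$ and

$$f(\mathbf x)=\sum_j\operatorname{sign}(\mu_j)\,(b-\|\mathbf x-\mathbf x_j\|_1)_+.$$

This function is bounded by $1$ and is $1$-Lipschitz in the $\ell_1$ norm. Its mollifications lie in $\mathcal C^1_r$ and converge to it uniformly. Thus $E_r(\varepsilon,\mathcal C_r^1)\ge b\ge c_1\min\{1,d^2/n\}$.

If $d=n$, both minima equal $1$. Otherwise $d=r$, and the claim follows from $n\le2\max\{1,L\}$. ∎

## C Proof of Theorem 4.1

Parts (a) and (c) use the same polynomial, obtained from the classical Bernstein–Szegő construction [13, Section 2.6]. Its zeros are the interpolation nodes in (a), and supply the transactions in (c).

**The polynomial.** Fix an integer $m\ge1$ and $0<a<1$, and let

$$\rho(x)=1+(x/a)^{2m}.$$

Its zeros $\zeta_1,\dots,\zeta_{2m}$ are nonreal, and their set is invariant under conjugation and negation. For $z\notin[-1,1]$ define $w=w(z)$ by $z=(w+w^{-1})/2$ and $|w|<1$. Put $w_j=w(\zeta_j)$. Since $(1-w_jw)(1-w_j/w)=2w_j(\zeta_j-z)$, there is a $\gamma>0$ such that

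$$\Psi(w)=\gamma w^{-m}\prod_{j=1}^{2m}(1-w_jw)\qquad\text{satisfies}\qquad\Psi(w)\Psi(1/w)=\rho(z).$$

The coefficients of $\Psi$ are real, so $|\Psi(e^{i\theta})|^2=\rho(\cos\theta)$. Define

$$Q(z)=w^{-1}\Psi(w)+w\Psi(1/w).$$

This is a polynomial in $z$ of degree $m+1$. Write $e^{-i\theta}\Psi(e^{i\theta})=\sqrt{\rho(\cos\theta)}\,e^{-i\Theta(\theta)}$, with $\Theta$ continuous and $\Theta(0)=0$. Then $\Theta(\pi)=(m+1)\pi$, and

$$Q(\cos\theta)=2\sqrt{\rho(\cos\theta)}\cos\Theta(\theta),\qquad\Theta'(\theta)=1+\frac12\sum_j\frac{1-|w_j|^2}{|1-w_je^{i\theta}|^2}\ge1.\tag{C.1}$$

So $Q$ has $m+1$ simple zeros $x_0,\dots,x_m$ in $(-1,1)$, and $|Q|\le2\sqrt\rho$ on $[-1,1]$.

Let $V(z)=\ln|\Psi(w(z))|$. The ratio $\Psi(1/w)/\Psi(w)=\prod_j(w-w_j)/(1-w_jw)$ is a Blaschke product, so it has modulus at most $1$ in the unit disc. Hence

$$|Q(z)|\ge e^{V(z)}(|w|^{-1}-|w|).\tag{C.2}$$

**Lemma C.1.** *For real $u$ and $y>0$,*

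$$V(u\pm iy)\ge V(iy)=m\operatorname{arsinh}y+\frac{y\sqrt{1+y^2}}\pi\int_0^1\frac{\ln\rho(x)\,dx}{(x^2+y^2)\sqrt{1-x^2}}.$$

*Proof.* The function $\ln|w^m\Psi(w)|$ is harmonic on the closed unit disc, with boundary values $\frac12\ln\rho(\cos\theta)$. We have $w(iy)=-ie^{-\operatorname{arsinh}y}$. The Poisson kernel at this point, averaged over $\pm\theta$, equals $y\sqrt{1+y^2}/(y^2+\cos^2\theta)$. This gives the formula for $V(iy)$.

In the upper half-plane $V$ is harmonic and continuous up to the real line, and $V(z)-m\ln|z+i|$ is bounded. So $V$ is the Poisson integral of its values on the real line.

These values are even and nondecreasing in $|x|$. On $[0,1]$ they equal $\frac12\ln\rho$. For $x>1$, each conjugate pair of the $w_j$ contributes to $\Psi$ the positive factor $w^{-1}-2\operatorname{Re}w_j+|w_j|^2w$. This factor decreases in $w\in(0,1)$, and so increases in $x$.

The boundary function is therefore a positive mixture of indicators of sets $\{|x|>b\}$. The Poisson integral of each such indicator at $u+iy$ is smallest at $u=0$. Finally, $V(\bar z)=V(z)$. ∎

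We will also use the following identity, obtained by integration by parts:

$$1+\frac2\pi\int_a^1\frac{\ln(x/a)\,dx}{x^2\sqrt{1-x^2}}=1+\frac2\pi\int_a^1\frac{\sqrt{1-x^2}}{x^2}\,dx=N(a).\tag{C.3}$$

*Proof (of part (a)).* If every power of $X$ is frequent, the representation determines the support of every continuous function, by the Weierstrass theorem. Otherwise let $X^m$ be the first infrequent power, and take $a=\varepsilon^{1/m}$. The representation gives the support of each polynomial of degree at most $m$. Moreover,

$$\operatorname{supp}_D(\sqrt\rho)\le|D|+\operatorname{supp}_D(|X^m|)/\varepsilon\le2|D|.\tag{C.4}$$

Let $p$ be the polynomial of degree at most $m$ that interpolates $e^{i\xi x}$ at the zeros of $Q$. Fix $0<y\le1$. Hermite's remainder formula [2] gives, for $x\in[-1,1]$,

$$e^{i\xi x}-p(x)=\frac{Q(x)}{2\pi i}\oint\frac{e^{i\xi z}\,dz}{Q(z)(z-x)}.$$

The integrand decays in the strip $|\operatorname{Im}z|\le y$, so we may take the boundary of this strip as the contour. On it, both $|z-x|$ and $(|w|^{-1}-|w|)/2$ are at least $\max\{y,|z|-1\}\ge y(1+|z|)/3$. By (C.2) and Lemma C.1,

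$$|e^{i\xi x}-p(x)|\le C_y\sqrt{\rho(x)}\,e^{|\xi|y-V(iy)},\tag{C.5}$$

where $C_y$ depends only on $y$.

It remains to choose $y$ independently of $m$ and $\varepsilon$. Since $\ln\rho(x)\ge2(L+m\ln x)_+$, Lemma C.1 gives $V(iy)\ge yL\Lambda_y(m/L)$, where

$$\Lambda_y(\lambda)=\lambda\frac{\operatorname{arsinh}y}y+\frac2\pi\int_0^1\frac{(1+\lambda\ln x)_+\,dx}{(x^2+y^2)\sqrt{1-x^2}}.$$

Each $\Lambda_y$ is continuous on $[0,\infty)$, and its values increase as $y\downarrow0$. The limit at $\lambda=0$ is infinite. For $\lambda>0$ the limit is $\lambda N(e^{-1/\lambda})\ge\kappa$, by (C.3).

Fix $\tau'\in(\tau,\kappa)$. The sets $\{\Lambda_y>\tau'\}$ form a nested open cover of $[0,4]$, so one of them, with $y\le1$, contains $[0,4]$. For $\lambda\ge4$ we have $\Lambda_y(\lambda)\ge4\operatorname{arsinh}1>\kappa$. Thus $V(iy)\ge\tau'yL$ for all $m$ and $\varepsilon$.

By (C.4) and (C.5), the estimate $\operatorname{supp}_D(p)$ has error at most $2C_y\varepsilon^{(\tau'-\tau)y}|D|$. Take real and imaginary parts. ∎

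*Proof (of part (b)).* Put $\xi=\|\boldsymbol\xi\|_1$, which we may assume positive. Choose $\tau'\in(\tau,4/\pi)$, $b>1$ and $y\in(0,\pi/4)$ with $\tau b\tan y<\tau'y$. Let $\beta=\tau'L$ and $g(u)=\exp(i\xi b\tanh u)$. For $|\operatorname{Im}u|\le y$ we have $|\operatorname{Im}\tanh u|\le\tan y$, and so $|g(u)|\le e^{\tau Lb\tan y}$.

Convolving with the standard Gaussian-damped sinc kernel gives the entire function

$$G(u)=\int_{\mathbb R}g(v)\,e^{-(u-v)^2}\frac{\sin\beta(u-v)}{\pi(u-v)}\,dv.$$

Since $|g|=1$ on $\mathbb R$ and $|\sin(\beta z)/z|\le\beta e^{\beta|\operatorname{Im}z|}$, we have $|G(u)|\le C\beta e^{\pi\beta/4}$ for $|\operatorname{Im}u|\le\pi/4$.

For real $u$, write $G(u)=\int g(u-v)e^{-v^2}\frac{\sin\beta v}{\pi v}\,dv$. Move the line of integration to $\operatorname{Im}v=-y$ and split the sine into exponentials. Then move the term containing $e^{i\beta v}$ to $\operatorname{Im}v=y$. The pole at $0$ contributes $g(u)$, and the two remaining integrals give

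$$|G(u)-g(u)|\le Ce^{\tau Lb\tan y-\beta y}\le C\varepsilon^c.$$

The map $z\mapsto\operatorname{artanh}(z/b)$ sends the disc $|z|<b$ onto the strip $|\operatorname{Im}u|<\pi/4$. Hence $P(z)=G(\operatorname{artanh}(z/b))$ is analytic in this disc, and is within $C\varepsilon^c$ of $e^{i\xi z}$ on $[-1,1]$. By Cauchy's estimates, the absolute values of its Taylor coefficients sum to at most $CL\varepsilon^{-\pi\tau'/4}$.

Substituting $z=\boldsymbol\xi\cdot\mathbf x/\xi$ does not increase this sum. Lemma 3.1, applied to real and imaginary parts, bounds the error per transaction by $C\varepsilon^c+CL\varepsilon^{1-\pi\tau'/4}$. This suffices because $\pi\tau'/4<1$. ∎

For part (c) we prove a stronger statement, which is needed again in Appendix D. Let $-D$ be the dataset obtained from $D$ by changing all signs.

**Lemma C.2.** *Let $r=1$, $\tau>\kappa$ and $\xi\ge\tau L$. For small $\varepsilon$ there is a dataset $D$ with $\operatorname{Rep}_\varepsilon(D)=\operatorname{Rep}_\varepsilon(-D)$, in which all but a fraction $o(1)$ of the transactions $x$ satisfy*

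$$\operatorname{dist}(\xi x,\ \pi/2+2\pi\mathbb Z)=o(1).$$

*These statements hold as $\varepsilon\to0$, uniformly in $\xi$.*

*Proof.* Fix $a$ with $N(a)=\kappa\ln(1/a)$, and let $m$ be an odd integer nearest to $\xi/N(a)$. Implied constants below depend only on $a$.

Put $\Phi(x)=\Theta(\pi/2)-\Theta(\arccos x)$. The symmetries of the $w_j$ give $\Theta'(\pi-\theta)=\Theta'(\theta)$. Hence $\Phi$ is odd, and $\Theta(\pi/2)=(m+1)\pi/2$ is a multiple of $\pi$. By (C.1),

$$Q=\pm2\sqrt\rho\cos\Phi,\qquad\Phi'\ge1.$$

The Cauchy–Riemann equations, $V(0)=0$ and Lemma C.1 give

$$\Phi'(0)=1+\lim_{y\downarrow0}\frac{V(iy)}y=1+m+\frac1\pi\int_0^1\frac{\ln\rho(x)\,dx}{x^2\sqrt{1-x^2}}.$$

We have $0\le\ln\rho(x)-2m(\ln(x/a))_+\le(x/a)^2$. So (C.3) yields $\Phi'(0)=mN(a)+O(1)=\xi+O(1)$.

The points $w=\pm i$ correspond to $z=0$, while $|\zeta_j|=a$. The $w_j$ therefore stay a fixed distance away from $\pm i$. By (C.1), the first three derivatives of $\Phi$ are $O(m)$ on a fixed neighbourhood of $0$. As $\Phi$ is odd, on this neighbourhood

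$$\Phi(x)=\xi x+O(|x|+m|x|^3).\tag{C.6}$$

Let $d=\lfloor m^{9/10}\rfloor$ and $k=m-1-2d$. Give the zeros of $Q$ the weights

$$\mu_j=\frac{(1-x_j^2)^d\sin\Phi(x_j)}{\sqrt{\rho(x_j)}\,\Phi'(x_j)}=\Gamma\,\frac{(1-x_j^2)^d}{\prod_{l\ne j}(x_j-x_l)}.\tag{C.7}$$

The second form, with $\Gamma$ independent of $j$, follows by computing $Q'(x_j)$ and using $\sin\Phi(x_j)=\pm1$. A divided difference on $m+1$ nodes annihilates polynomials of degree below $m$. Therefore

$$\sum_j\mu_jx_j^l=0\qquad(0\le l\le k).\tag{C.8}$$

The nodes are symmetric about $0$, and opposite nodes have opposite weights.

Let $W=\sum|\mu_j|$. By (C.6) the least positive node is $O(1/m)$. Its weight is thus at least a constant times $1/m$, so $1/W=O(m)$. Using $\sqrt{\rho(x)}\ge|x/a|^k$ and $\Phi'\ge1$, we obtain

$$\frac1W\sum_j|\mu_j||x_j|^k\le O(m^2)\,a^k\le a^{m(1-o(1))}\le\varepsilon^{\tau/\kappa-o(1)}<\varepsilon.\tag{C.9}$$

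Similarly,

$$\frac1W\sum_{|x_j|>m^{-2/5}}|\mu_j|\le O(m^2)\exp(-dm^{-4/5})=o(1).$$

A node of positive weight has $\Phi(x_j)\in\pi/2+2\pi\mathbb Z$. If also $|x_j|\le m^{-2/5}$, then $\xi x_j=\Phi(x_j)+o(1)$ by (C.6).

To obtain a finite dataset, move the nodes to nearby rational points, keeping them symmetric. Recompute the weights by the second form in (C.7). Then (C.8) and the antisymmetry still hold exactly, and the weights have rational ratios. For a small enough move, the signs, the strict bound by $\varepsilon$ in (C.9), and both $o(1)$ statements persist.

Let $D$ contain the nodes of positive weight, with multiplicities proportional to their weights. Then $-D$ corresponds to the negative weights. The two datasets have the same absolute supports in all degrees, and by (C.8) the same supports up to degree $k$. By (C.9), $X^k$ is infrequent, so the representations contain no higher power. They are therefore equal. ∎

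*Proof (of part (c)).* Apply Lemma C.2 with $\xi=\|\boldsymbol\xi\|_1$. Choose signs $\sigma_i=\pm1$ with $\sigma_i\xi_i=|\xi_i|$, and replace each transaction $x$ of $D$ and $-D$ by $(\sigma_1x,\dots,\sigma_rx)$. On such points $I^{\boldsymbol\alpha}$ equals $x^{|\boldsymbol\alpha|}$ up to a fixed sign, so the two representations remain equal.

The means of $f_{\boldsymbol\xi}$ on the two datasets are $1-o(1)$ and $-1+o(1)$. Lemma 2.2 gives $E_r\ge1-o(1)$, and the estimate $0$ gives $E_r\le1$. ∎

## D Proof of Theorem 4.2

We use the Favard–Akhiezer–Krein theorem [1, 5]. It states that if $g$ is $2\pi$-periodic and $g^{(s-1)}$ is $1$-Lipschitz, then for every $n\ge1$ some trigonometric polynomial of degree less than $n$ is uniformly within $K_sn^{-s}$ of $g$.

*Proof.* For the upper bound, let $f\in\mathcal C^s_1$. Continue $f$ beyond each endpoint by its Taylor polynomial of degree $s-1$ there, multiplied by a fixed smooth cutoff stretched to length $\ell\ge1$. The cutoff equals $1$ near the endpoint. By the Leibniz rule, the $s$-th derivative of the continuation is at most $C_s/\ell$ in absolute value. Choose $\ell$, depending only on $s$, so that this is at most $1$.

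We obtain an extension of period $2(1+\ell)$ that is bounded by $C_s$ and has a $1$-Lipschitz derivative of order $s-1$. Fix $\tau<\kappa$. After rescaling, the quoted theorem gives a trigonometric polynomial with frequencies at most $\tau L$ that is within $(1+o(1))K_s(\tau L)^{-s}$ of $f$. It has $O(L)$ terms, whose coefficients are bounded by $C_s$.

Estimate the support of each term by Theorem 4.1(a). This gives

$$E_1(\varepsilon,\mathcal C^s_1)\le(1+o(1))K_s(\tau L)^{-s}+O(L\varepsilon^c).$$

Let $\varepsilon\to0$ and then $\tau\uparrow\kappa$. It follows that $\limsup L^sE_1\le K_s/\kappa^s$.

For the lower bound, consider the Euler spline

$$\frac4\pi\sum_{j\ge0}\frac{(-1)^{js}\sin((2j+1)u)}{(2j+1)^{s+1}}.$$

It is odd and $2\pi$-periodic, and equals $K_s$ at $u=\pi/2$. Its $s$-th derivative is $\pm1$ almost everywhere. Given $\eta>0$, convolution with a narrow even mollifier gives a smooth, odd, $2\pi$-periodic $\varphi$ with $\|\varphi^{(s)}\|\le1$ and $\varphi(\pi/2)\ge K_s-\eta$.

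Fix $\tau>\kappa$, and put $\xi=\tau L$ and $f(x)=\xi^{-s}\varphi(\xi x)$. For small $\varepsilon$ we have $f\in\mathcal C^s_1$. On the datasets $D$ and $-D$ of Lemma C.2, the means of $f$ are $\pm\xi^{-s}(\varphi(\pi/2)+o(1))$. Lemma 2.2 gives

$$\liminf_{\varepsilon\to0}L^sE_1(\varepsilon,\mathcal C^s_1)\ge\frac{K_s-\eta}{\tau^s}.$$

Letting $\eta\to0$ and $\tau\downarrow\kappa$ completes the proof. ∎
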